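# A characterization of the M-functions which are stable under Schwarz augmentation

Claude

*Autonomous unpublished manuscript*

**Abstract:** Asynchronous iterations with order intervals are applied to the Schwarz alternating method through an augmented system in which the unknowns of the overlap are duplicated. This system is known to be an M-function when the original one is a monotone diagonal perturbation of an M-matrix. We show that the property fails for general M-functions, already for a standard scheme for Burgers' equation, and we characterize it under repeated augmentation. Let $a$ be Lipschitz continuous and off-diagonally antitone. Assume that its diagonal slopes and its couplings are bounded away from zero, on a fixed strongly connected graph which is not a cycle. Then all repeated augmentations of $a+\varepsilon I$ are M-functions for all $\varepsilon>0$ if and only if $a$ becomes diagonally dominant after a change of variable in each unknown separately. The same condition characterizes the uniform stability of asynchronous point iterations with variable right-hand sides. Applications to convex systems and to conservative networks are given.

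**AMS Classifications:** 65 H 10 - 65 N 55 - 47 H 07 - 15 B 48

**Key Words and Phrases:** M-functions, Schwarz alternating method, asynchronous iterations, diagonal dominance, state splitting.

## 1. Introduction.

For linear systems, the convergence of all asynchronous iterations is equivalent to contraction in a weighted maximum norm (see Chazan and Miranker [5]). In the nonlinear case two theories have grown side by side. One keeps the maximum norm, or the related notion of diagonal dominance (see El Tarazi [9], Moré [20], and Frommer [12]). The other relies on partial ordering and on the M-functions of Rheinboldt (see [22] and El Baz [8]). The asynchronous iterations with order intervals of Miellou, El Baz, and Spiteri [19] belong to the second theory.

Both theories are applied to overlapping subdomains by giving each subdomain its own copy of the common unknowns. Evans and Deren [11] have shown that this augmentation preserves M-matrices (see also Frommer and Schwandt [13]). Contraction in a maximum norm is also inherited by such extended systems (see Bahi, Miellou, and Rhofir [2]). Haynes and Kwok [15] have used M-functions to analyse nonlinear Schwarz methods in mesh generation.

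The convergence theory of [19] is developed for all continuous surjective M-functions. However, the augmented system is stated there to be an M-function only for $a(x)=Ax-b+\varphi(x)$, where $A$ is an M-matrix and $\varphi$ is diagonal and increasing (see [19, Corollary 1]). This class is closed under augmentation, and it is natural to ask how far it can be enlarged: *which M-functions remain M-functions however often they are augmented?* To our knowledge this question has not been studied.

In this paper we answer it, apart from a borderline case, for Lipschitz mappings whose diagonal slopes and couplings are bounded away from zero on a strongly connected graph other than a cycle. We attach to such a mapping a number $\lambda(a)$, the best diagonal dominance ratio obtainable by changing each variable separately. If $\lambda(a)<1$, all augmentations are M-functions, whatever the number of subdomains. If $\lambda(a)>1$, finitely many two-subdomain augmentations destroy the property. Adding an arbitrarily small increasing diagonal term turns this alternative into an equivalence (Theorem 1). Thus, within this class, the part of the order theory which is closed under augmentation is the maximum norm theory written in nonlinear coordinates. One consequence is that a conservative network has the property only if its flux laws have a very special form. For the Lax-Friedrichs scheme this requires an affine flux function.

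The closest results known to us come from other fields. Ruozzi and Tatikonda [23] have proved that a symmetric matrix with positive diagonal is scaled diagonally dominant if and only if all its graph covers are positive definite. Their obstruction comes from signs and is absent for M-matrices, whereas ours comes from nonlinearity. For monotone differential equations, Manchester and Slotine [18] and Coogan [6] give sufficient conditions based on weights which depend on one coordinate each. Converse results are available when the weights may depend on the whole state (see [16] and the discussion in [21]). Our proof borrows the extremal norm idea from the theory of the joint spectral radius (see [3] and [4]) and a multiplicative Bellman operator from risk-sensitive control (see [1]). It also uses state splitting and markers from symbolic dynamics (see [17]), and an inequality of Donsker-Varadhan type (see [7]).

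Section 2 states the problem and gives a counterexample. Section 3 constructs the best change of variables. The characterization is proved in Section 4. Section 5 treats convex systems and conservative networks, and shows that no fixed number of augmentations decides the question.

## 2. Problem statement

### 2.1. Notations, background material

Let $V=\{1,\dots,n\}$ and $X=\prod_{i\in V}X_i$, where the $X_i$ are nonempty open intervals, possibly equal to $R$. Vectors are ordered componentwise. We write $e_j$ for the canonical basis vectors, $\mathbf 1$ for the vector of ones, $I$ for the identity, and $\operatorname{spr}$ for the spectral radius.

A mapping $a:X\to R^n$ is *off-diagonally antitone* if $a_i$ is nonincreasing in $x_j$ for $j\ne i$. It is an *M-function* if moreover $a(x)\le a(y)$ implies $x\le y$. We denote by $a_i(s;x)$ the value of $a_i$ when $x_i$ is replaced by $s$. A mapping $\varphi$ is *diagonal* if $\varphi_i$ depends on $x_i$ only. Where $a_i$ is differentiable and $\partial_ia_i>0$, the $i$-th row of the *Jacobi matrix* is

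$$J_{ij}(x)=-\partial_ja_i(x)/\partial_ia_i(x)\quad(j\ne i),\qquad J_{ii}(x)=0.$$

We use two classical facts. First, a matrix with nonpositive off-diagonal entries which maps some nonnegative vector to a positive vector is a nonsingular M-matrix, and so has a nonnegative inverse. Second, a Lipschitz function $g$ on a convex open set is differentiable almost everywhere (a.e.), and by mollification

$$\nabla g\cdot d\ge c\ \text{ a.e. implies }\ g(x+d)-g(x)\ge c \tag{2.1}$$

whenever $x$ and $x+d$ are in the set.

### 2.2. Augmented systems and lifts

**Definition 1.** Consider a finite set $\tilde V$ of *copies* and a mapping $\tau$ of $\tilde V$ onto $V$. For each $u\in\tilde V$ and $j\in V$, choose $r(u,j)\in\tau^{-1}(j)$, with $r(u,\tau(u))=u$. We say that $u$ *reads* $r(u,j)$. The associated *lift* of $a$ is defined on $\tilde X=\prod_uX_{\tau(u)}$ by

$$\tilde a_u(\tilde x)=a_{\tau(u)}(\tilde x^{[u]}),\qquad \tilde x^{[u]}=(\tilde x_{r(u,j)})_{j\in V}. \tag{2.2}$$

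We need not specify $r(u,j)$ when $a_{\tau(u)}$ does not depend on $x_j$. For $x\in X$, we denote by $\iota x$ the vector with components $x_{\tau(u)}$.

**Definition 2.** Let $(I_1,O,I_2)$ be a partition of $V$ into nonempty sets. The associated *two-subdomain augmentation* is the lift with one copy of each unknown of $I_1\cup I_2$ and two copies of each unknown of $O$. The first copies are read by $I_1$ and by the first copies. The second copies are read by $I_2$ and by the second copies. An *iterated augmentation* is the result of finitely many such operations, possibly none.

This is the construction of [19, Section 5.1], where we allow any numbering of the unknowns and an overlap of one unknown. A lift of a lift is a lift. The Schwarz system for any number of subdomains is also a lift, provided that each exterior value is read from one subdomain containing it. Lifts preserve continuity and off-diagonal antitonicity.

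**Proposition 1.** Let $a:R^n\to R^n$ be a continuous surjective M-function, let $a(y^*)=0$, and let $\tilde a$ be a lift of $a$.

(a) $\tilde a(\tilde y)\ge0$ implies $\tilde y\ge\iota y^*$, and $\tilde a(\tilde y)\le0$ implies $\tilde y\le\iota y^*$.

(b) $\tilde a$ is surjective. If it is not an M-function, then it is not injective.

Proof: (a) Let $\tilde a(\tilde y)\ge0$ and $y_i=\min\{\tilde y_u\mid\tau(u)=i\}$. If $u$ attains this minimum, then $a_i(y)\ge a_i(\tilde y^{[u]})\ge0$. Hence $y\ge y^*$. The other implication is symmetric.

(b) Suppose that $\tilde a(\tilde p)\le\tilde f$. For large $t$, the vector $\tilde q=\iota a^{-1}(t\mathbf 1)$ satisfies $\tilde q\ge\tilde p$ and $\tilde a(\tilde q)\ge\tilde f$. Let $\tilde z$ minimize $\sum_u\tilde z_u$ under the constraints $\tilde p\le\tilde z\le\tilde q$ and $\tilde a(\tilde z)\ge\tilde f$. If $\tilde a_u(\tilde z)>\tilde f_u$, then $\tilde z_u>\tilde p_u$ by antitonicity, and $\tilde z_u$ can be lowered without violating the constraints. Thus $\tilde a(\tilde z)=\tilde f$, with $\tilde z\ge\tilde p$.

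Taking $\tilde p=\iota a^{-1}(-t\mathbf 1)$ with $t$ large gives surjectivity. If $\tilde a(\tilde p)\le\tilde a(\tilde x)$ and $\tilde p\not\le\tilde x$, the choice $\tilde f=\tilde a(\tilde x)$ gives a solution $\tilde z\ne\tilde x$. $\square$

**Remark 1.** The subdomain blocks of a Schwarz system are blocks of $a$, so they are surjective M-functions (see [22, Theorem 3.5]). Beyond this, the convergence proofs of [19, Propositions 6-8] use inverse isotonicity only to bound the $a$-supersolutions from below and to identify the limit. Part (a) supplies both. Our question therefore concerns the augmented system when the copies of an equation receive *different* right-hand sides, as they do when the subdomain problems are solved inexactly.

### 2.3. A counterexample

**Example 1.** An implicit step of the Engquist-Osher scheme [10] for Burgers' equation leads to

$$a_i(x)=x_i+\theta\big(g(x_i,x_{i+1})-g(x_{i-1},x_i)\big),\qquad g(s,t)=\tfrac12(s^+)^2+\tfrac12(t^-)^2,$$

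where $x_0=x_{n+1}=0$, $s^\pm=\max(\pm s,0)$, and $\theta>0$ is the ratio of the time step to the mesh size. We have

$$\partial_ia_i=1+\theta|x_i|,\qquad\partial_{i-1}a_i=-\theta x_{i-1}^+,\qquad\partial_{i+1}a_i=-\theta x_{i+1}^-.$$

All column sums of the Jacobian are at least 1. Hence its average over any segment has a nonnegative inverse of $\ell^1$ norm at most 1. So $a$ is a proper M-function, and it is surjective by invariance of domain.

Let $I_1,O,I_2$ be consecutive intervals, $m=|O|$, and $\beta=\theta/(1+\theta)$. We claim that the augmentation is not an M-function if

$$\beta^2+\beta^{m+1}>1. \tag{2.3}$$

By Bernoulli's inequality, (2.3) holds whenever $\theta\ge m+2$.

Let $\tilde x$ equal $1$ on $I_1$ and on the second copies, and $-1$ on $I_2$ and on the first copies. At $\tilde x$, each row of the Jacobi matrix $\tilde J$ has an entry $\beta$ at its left neighbour if that value is $1$, and at its right neighbour if that value is $-1$. Choose $0<\beta_0<\beta$ satisfying (2.3). Define $d$ as follows:

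- $d=1$ at the two unknowns adjacent to $O$;
- on the first copies, from left to right, $d$ takes the values $\beta_0+\beta_0^m,\ \beta_0^{m-1},\dots,\beta_0$;
- on the second copies it takes the same values from right to left;
- $d=0$ elsewhere.

Then $(\tilde Jd)_u>d_u$ wherever $d_u>0$. So $\tilde a_u(\tilde x+td)<\tilde a_u(\tilde x)$ in these rows for small $t>0$. The weak inequality holds in the other rows by antitonicity, and the claim follows. By Proposition 1, the augmented system has several solutions for some right-hand side.

## 3. The critical dominance ratio

### 3.1. Assumptions and definitions

Let $G$ be a directed graph on $V$ without loops, and let $N(i)$ be the set of successors of $i$. In Sections 3 and 4 we assume that there are constants $0<c_0\le c_1$ such that, for $t>0$ and arguments in $X$,

$$\begin{cases}c_0t\le a_i(x+te_i)-a_i(x)\le c_1t,\\ c_0t\le a_i(x)-a_i(x+te_j)\le c_1t,&j\in N(i),\\ a_i(x+te_j)=a_i(x),&j\notin N(i)\cup\{i\}.\end{cases} \tag{3.1}$$

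We also assume that

$$G\text{ is strongly connected and some vertex has at least two successors.} \tag{3.2}$$

Put $\kappa=c_0/c_1$. Then $\kappa\le J_{ij}\le1/\kappa$ for $j\in N(i)$. We do not assume that $a$ is an M-function.

**Definition 3.** A *change of variables* is a diagonal mapping $\psi$ from an open box onto $X$ whose components are increasing and bi-Lipschitz. For $b=a\circ\psi$, let $\mathcal R(b)$ be the least $\mu$ such that

$$\sum_{j\ne i}|\partial_jb_i|\le\mu\,\partial_ib_i\quad\text{a.e., for all }i\in V.$$

We call $b$ *diagonally dominant* if $\mathcal R(b)\le1$. The *critical ratio* of $a$ is

$$\lambda(a)=\inf_\psi\mathcal R(a\circ\psi). \tag{3.3}$$

### 3.2. The best change of variables

**Proposition 2.** Let $\gamma=(\kappa^2/n)^n$.

(a) The infimum in (3.3) is positive and attained.

(b) Let $0<\mu<\lambda(a)$. There exist nonempty sets $Y_i\subset X_i$ and functions $w_i:Y_i\to[\gamma,1]$ with the following property. For each $i\in V$ and $s\in Y_i$ there is a point $z=z(i,s)\in\prod_jY_j$ such that $z_i=s$, $a_i$ is differentiable at $z$, and

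$$\sum_{j\in N(i)}J_{ij}(z)\,w_j(z_j)\ge\mu\,w_i(s). \tag{3.4}$$

Proof: For $v=(v_1,\dots,v_n)$ with $0\le v_i\in L^\infty(X_i)$, define

$$(Tv)_i(s)=\operatorname*{ess\,sup}_{x\in X,\ x_i=s}\ \sum_{j\in N(i)}J_{ij}(x)\,v_j(x_j).$$

The essential supremum is taken over the other $n-1$ variables, and it is measurable in $s$ by Fubini's theorem. The operator $T$ is isotone and positively homogeneous, and it commutes with bounded increasing limits.

Changes of variables correspond to families $v$ bounded above and below by positive constants, through $(\psi_i^{-1})'=1/v_i$. Bi-Lipschitz mappings preserve null sets, so the chain rule gives $\partial_j(a\circ\psi)_i=v_j(x_j)\,\partial_ja_i(x)$ a.e., where $x=\psi(\xi)$. Hence

$$\mathcal R(a\circ\psi)\le\mu\iff Tv\le\mu v. \tag{3.5}$$

Let $v^k=T^k\mathbf 1$ and $M_k=\max_i\|v_i^k\|_\infty$. From $\kappa\mathbf 1\le T\mathbf 1\le(n/\kappa)\mathbf 1$ we get $\kappa v^k\le v^{k+1}\le(n/\kappa)v^k$. For $j\in N(i)$ it follows that

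$$v_i^k\ge(\kappa/n)\,v_i^{k+1}\ge(\kappa^2/n)\,\|v_j^k\|_\infty\quad\text{a.e.}$$

Any vertex can be reached from $i$ in at least one and at most $n$ steps. Therefore

$$\gamma M_k\mathbf 1\le v^k\le M_k\mathbf 1. \tag{3.6}$$

Applying $T^l$ gives $\gamma M_kM_l\le M_{k+l}\le M_kM_l$. By Fekete's lemma, applied to $M_k$ and to $\gamma M_k$, the limit $\Lambda=\lim M_k^{1/k}\ge\kappa$ exists and $\gamma M_k\le\Lambda^k\le M_k$. Thus

$$\gamma\mathbf 1\le\Lambda^{-k}v^k\le\gamma^{-1}\mathbf 1. \tag{3.7}$$

Put $\underline v^m=\inf_{k\ge m}\Lambda^{-k}v^k$. By isotonicity $T\underline v^m\le\Lambda\underline v^{m+1}$. The increasing limit $v$ of the $\underline v^m$ therefore satisfies $Tv\le\Lambda v$ and $\gamma\le v\le\gamma^{-1}$. Conversely, if $Tv\le\mu v$ for some $v$ bounded above and below by positive constants, then $M_k=O(\mu^k)$ and $\Lambda\le\mu$. By (3.5), $\lambda(a)=\Lambda$ and (a) holds.

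For (b), choose $\mu<\mu_1<\Lambda$. By (3.7) there is $K\ge1$ with $\mu_1^{-K}v^K\ge\mathbf 1=v^0$. Let $w=\max_{0\le k<K}\mu_1^{-k}v^k$. Then

$$Tw\ge\mu_1\max_{1\le k\le K}\mu_1^{-k}v^k\ge\mu_1w.$$

By (3.6) we can normalize $w$ so that $\gamma\le w\le1$, and we fix representatives with these bounds. Let $Y_i$ be the set of $s\in X_i$ for which the points $z$ with $z_i=s$, at which $a_i$ is differentiable and (3.4) holds, form a set of positive $(n-1)$-dimensional measure. Since $Tw>\mu w$ a.e., every $Y_i$ has full measure. So for $s\in Y_i$ one of these points has all its components in the sets $Y_j$. $\square$

**Proposition 3.** Let $b=a\circ\psi$ and $\mathcal R(b)\le\mu$. Let $\delta=\max_{j\ne i}(\xi_j-\eta_j)^+$. If $\xi_i-\eta_i\ge\mu\delta$, then $b_i(\xi)\ge b_i(\eta)$. If the first inequality is strict, so is the second.

Proof: Since $\partial_jb_i\le0$ for $j\ne i$, we have a.e.

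$$\nabla b_i\cdot(\xi-\eta)\ge(\xi_i-\eta_i-\mu\delta)\,\partial_ib_i.$$

Moreover $\partial_ib_i$ is bounded below by a positive constant. The result follows from (2.1). $\square$

## 4. Stability under augmentation

To show that some augmentation fails when $\lambda(a)>1$, we would like every copy with value $s$ to read the unfavourable point $z(i,s)$ of Proposition 2. A finite system cannot in general do this exactly. We arrange it for all copies outside a set which has little effect on the spectral radius.

### 4.1. History lifts

**Definition 4.** The *history lift of order $k$* has as copies the walks $u=(i_1,\dots,i_k)$ of $G$, with

$$\tau(u)=i_k,\qquad r(u,j)=(i_2,\dots,i_k,j)\ \text{ for }j\in N(i_k).$$

By (3.2), the graph with edges $u\to r(u,j)$ is strongly connected. The next result is the usual passage to a higher block presentation by state splitting (see [17]).

**Proposition 4.** Every history lift is an iterated augmentation.

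Proof: The lift of order 1 is $a$. The copies of order $k+1$ can be identified with the edges $(u,u')$ of the graph of order $k$, and $(u,u')$ reads the edges $(u',u'')$.

Start from order $k$ and treat its copies $u'$ one after another. Replace $u'$ by the edges $(u,u')$, each of which reads what $u'$ read. Let $u$, or all the copies which have already replaced $u$, read $(u,u')$ instead of $u'$. This is well defined because $G$ has no loops. When every $u'$ has been treated we have the lift of order $k+1$.

Replacing $u'$ by $m$ copies amounts to $m-1$ duplications of one unknown, each of which divides its readers into two nonempty groups. Such a duplication is the two-subdomain augmentation in which $O$ is this unknown, $I_1$ is the first group, and $I_2$ contains all remaining unknowns. $\square$

### 4.2. Construction of an unstable state

**Proposition 5.** Let $0<\nu<\lambda(a)$. There exist an iterated augmentation $\tilde a$, a point $\tilde x\in\tilde X$, a vector $d>0$, and $t_0>0$ such that

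$$\tilde a_u(\tilde x_u+\nu td_u\,;\,\tilde x+td)\le\tilde a_u(\tilde x)\quad\text{for all }u\text{ and }0<t\le t_0. \tag{4.1}$$

If $a$ is of class $C^1$, then moreover $\operatorname{spr}\tilde J(\tilde x)>\nu$.

Proof: Fix $\nu<\mu<\lambda(a)$, and take $Y_i$, $w_i$, $z(i,s)$ from Proposition 2. Fix also points $s_i^0\in Y_i$. Let $q\ge1$. By (3.2) there is a walk $\mathcal M=(m_1,\dots,m_\ell)$, called the *marker*, such that at least $q$ of the letters $m_1,\dots,m_{\ell-2}$ have two or more successors. We work with the history lift of order $k>\ell$. The integers $q$ and $k$ are chosen below.

*The point $\tilde x$.* Let $u=(i_1,\dots,i_k)$. If $\mathcal M$ does not occur in $u$ as a block of consecutive letters, put $\tilde x_u=s^0_{i_k}$. Otherwise let its last occurrence end at position $h$, and put

$$s_h=s^0_{i_h},\qquad s_{l+1}=z(i_l,s_l)_{i_{l+1}}\ \ (h\le l<k),\qquad\tilde x_u=s_k.$$

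In both cases $\tilde x_u\in Y_{\tau(u)}$.

Call $u$ *good* if $\mathcal M$ occurs in $(i_2,\dots,i_k)$ and $u$ does not end with $(m_1,\dots,m_{\ell-1})$. Call it *bad* otherwise. If $u$ is good, then passing to $r(u,j)$ neither deletes the last occurrence of $\mathcal M$ nor creates a new one. Hence

$$\tilde x_{r(u,j)}=z(\tau(u),\tilde x_u)_j\quad\text{for all }j\in N(\tau(u)). \tag{4.2}$$

In particular $\tilde a_u$ is differentiable at $\tilde x$.

*A comparison matrix.* Define a matrix $K$ as follows. For good $u$, its row $u$ is the row of the Jacobi matrix of $\tilde a$ at $\tilde x$. For bad $u$, its row $u$ has the entry $\kappa$ at each $r(u,j)$, $j\in N(\tau(u))$, and zeros elsewhere. Then $K$ is nonnegative and irreducible. Put

$$\tilde w_u=w_{\tau(u)}(\tilde x_u),\qquad\sigma_u=\frac{(K\tilde w)_u}{\tilde w_u},\qquad P_{uu'}=\frac{K_{uu'}\tilde w_{u'}}{(K\tilde w)_u}.$$

By (3.4) and (4.2), $\sigma_u\ge\mu$ for good $u$. For all $u$ we have $\sigma_u\ge\kappa\gamma$. The matrix $P$ is stochastic, and its entries on the edges are at least $p=\kappa^2\gamma/n$. Note that $p$ does not depend on $q$ or $k$.

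Let $\pi$ be the stationary distribution of $P$, and let $d>0$ be the Perron vector of $K$, with $\max_ud_u=1$. For $y_u=d_u/\tilde w_u$ we have $\sigma_u(Py)_u=(\operatorname{spr}K)\,y_u$. By the concavity of the logarithm,

$$\log\operatorname{spr}K\ge\log\sigma_u+(P\log y)_u-\log y_u.$$

Averaging with respect to $\pi$ gives

$$\log\operatorname{spr}K\ge(1-\pi(\text{bad}))\log\mu+\pi(\text{bad})\log(\kappa\gamma). \tag{4.3}$$

*Bad copies are rare.* Run the stationary chain for $k$ steps. Its final state has law $\pi$ and consists of the $k$ letters appended during these steps. Given the past, each successor of the current letter is appended with probability at least $p$.

To end with $(m_1,\dots,m_{\ell-1})$, the chain must make at least $q$ prescribed choices at vertices with two or more successors. Each choice has conditional probability at most $1-p$. On the other hand, from any letter there is a continuation of at most $n+\ell$ letters which contains $\mathcal M$. So each block of $n+\ell$ new letters contains $\mathcal M$ with conditional probability at least $p^{n+\ell}$. Therefore

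$$\pi(\text{bad})\le(1-p)^q+(1-p^{n+\ell})^{\lfloor(k-1)/(n+\ell)\rfloor}. \tag{4.4}$$

Choose first $q$ and then $k$ large. By (4.3) and (4.4) we obtain $\operatorname{spr}K>\nu$, that is, $Kd>\nu d$.

*Conclusion.* For good $u$, the difference of the two sides of (4.1) is

$$t\,\partial_u\tilde a_u(\tilde x)\,\big(\nu d_u-(Kd)_u\big)+o(t).$$

For bad $u$, by (3.1) it is at most

$$c_1\nu td_u-c_0t\sum_{j\in N(\tau(u))}d_{r(u,j)}=c_1t\big(\nu d_u-(Kd)_u\big).$$

Both are negative for small $t>0$. If $a$ is $C^1$, then $\tilde J(\tilde x)\ge K$ entrywise, which gives the last assertion. By Proposition 4, $\tilde a$ is an iterated augmentation. $\square$

### 4.3. The characterization

**Definition 5.** An *asynchronous point iteration* with steering $\{i(p)\}$, delays given by $0\le\rho_j(p)\le p$, and right-hand sides $\{f^p\}$ is a finite or infinite sequence $\{y^p\}$ in $X$ such that

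$$a_{i(p)}\big(y^{p+1}_{i(p)}\,;\,y^{\rho(p)}\big)=f^p,\qquad y_j^{p+1}=y_j^p\ \ (j\ne i(p)).$$

Here $y^{\rho(p)}$ has components $y_j^{\rho_j(p)}$.

**Theorem 1.** Under assumptions (3.1) and (3.2), the following statements are equivalent.

(i) For all $\varepsilon>0$, every iterated augmentation of $a+\varepsilon I$ is an M-function.

(ii) For every diagonal $\varphi$ with strictly increasing components, every lift of $a+\varphi$ is an M-function.

(iii) $a\circ\psi$ is diagonally dominant for some change of variables $\psi$, that is, $\lambda(a)\le1$.

(iv) There are metrics $\operatorname{dist}_i$ on the $X_i$, defining the usual topology, in which the point Jacobi mappings are nonexpansive for all right-hand sides. That is, for all $i\in V$ and $x,y\in X$,

$$a_i(x)=a_i(y)\ \text{ implies }\ \operatorname{dist}_i(x_i,y_i)\le\max_{j\ne i}\operatorname{dist}_j(x_j,y_j).$$

(v) There is a constant $C$ such that any two asynchronous point iterations with the same steering, delays, and right-hand sides satisfy $\|y^p-z^p\|_\infty\le C\|y^0-z^0\|_\infty$ for all $p$.

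Moreover, if $\lambda(a)<1$, then every lift of $a$ itself is an M-function. If $\lambda(a)>1$, then some iterated augmentation of $a$ itself is not.

Proof: Suppose first that $\lambda(a)\le1$, and let $b=a\circ\psi$ attain the infimum (3.3). Take two points $\tilde\xi\not\le\tilde\eta$ of a lift, written in the new variables. Let $u$ maximize $\tilde\xi_u-\tilde\eta_u$. Proposition 3, applied to $\tilde\xi^{[u]}$ and $\tilde\eta^{[u]}$, gives $\tilde b_u(\tilde\xi)\ge\tilde b_u(\tilde\eta)$. The inequality is strict if $\lambda(a)<1$, and it becomes strict in any case when $\varphi$ is added. This proves (ii), hence (i), and the assertion on $\lambda(a)<1$.

Proposition 3 also shows that

$$b_i(\xi)=b_i(\eta)\ \text{ implies }\ |\xi_i-\eta_i|\le\lambda(a)\max_{j\ne i}|\xi_j-\eta_j|. \tag{4.5}$$

This gives (iv) with $\operatorname{dist}_i(s,t)=|\psi_i^{-1}(s)-\psi_i^{-1}(t)|$. By induction on $p$, it also shows that the distance between two iterations in the new variables never exceeds its initial value. Since $\psi$ is bi-Lipschitz, (v) follows.

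Suppose now that $\lambda(a)>1$. Apply Proposition 5 with $1<\nu<\lambda(a)$ and $\max_ud_u=1$. By (4.1) and (3.1),

$$\tilde a(\tilde x+td)\le\tilde a(\tilde x)-c_0(\nu-1)\,td.$$

So $\tilde a+\varepsilon I$ is not an M-function for $0\le\varepsilon\le c_0(\nu-1)$. This proves the assertion on $\lambda(a)>1$ and shows that (i) and (ii) fail.

Define the Jacobi mapping $\tilde F$ by $\tilde a_u(\tilde F_u(\tilde y);\tilde y)=\tilde a_u(\tilde x)$. By (3.1) it is defined and Lipschitz continuous on a small compact cube $B$ centred at $\tilde x$, and $\tilde F(\tilde x)=\tilde x$. Take the radius of $B$ at most $t_0$. From (4.1) and antitonicity we obtain, for $t>0$,

$$\tilde y\in B\ \text{ and }\ \tilde y\ge\tilde x+td\quad\text{imply}\quad\tilde F(\tilde y)\ge\tilde x+\nu td. \tag{4.6}$$

If (iv) held, then $\tilde F$ would not increase the distance to $\tilde x$ in the maximum of the metrics $\operatorname{dist}_{\tau(u)}$. A small ball of this metric would be contained in $B$ and invariant under $\tilde F$. It would contain $\tilde x+td$ for small $t>0$, and by (4.6) the iterates of this point would be unbounded. Hence (iv) fails.

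Finally we simulate $\tilde F$ by an asynchronous iteration of the original system. Fix $y^0\in X$ and run through the copies $u$ cyclically, updating the component $\tau(u)$ at step $u$.

- In cycle 0, read the other components from the initial vector and use the right-hand side $a_{\tau(u)}(\tilde x_u;y^0)$.
- In each later cycle, read the $j$-th component as it was just after step $r(u,j)$ of the previous cycle, and use the right-hand side $\tilde a_u(\tilde x)$.

Starting from $y^0$, step $u$ always produces $\tilde x_u$. Starting from $y^0+t\mathbf 1$, cycle 0 produces values in $[\tilde x_u+\kappa t,\ \tilde x_u+nt/\kappa]$, and each later cycle applies $\tilde F$. Given $m$, these values stay in $B$ during $m$ further cycles if $t$ is small. By (4.6) the two iterations then differ by at least $\kappa\nu^mt$ at some step. Since $m$ is arbitrary, (v) fails. $\square$

**Corollary 1.** Let (3.1) and (3.2) hold and let $a$ be of class $C^1$. Then

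$$\sup_{\tilde a}\ \sup_{\tilde x\in\tilde X}\ \operatorname{spr}\tilde J(\tilde x)=\min_\psi\mathcal R(a\circ\psi),$$

whether $\tilde a$ ranges over all lifts or only over the iterated augmentations.

Proof: Let $v$ correspond to a minimizing $\psi$, and put $\tilde v_u=v_{\tau(u)}(\tilde x_u)$. Each mapping $\tilde x\mapsto\tilde x^{[u]}$ is a coordinate projection. So (3.5) gives $\tilde J(\tilde x)\tilde v\le\lambda(a)\tilde v$ for almost every $\tilde x$. Hence $\operatorname{spr}\tilde J(\tilde x)\le\lambda(a)$ a.e., and everywhere by continuity. Proposition 5 gives the reverse inequality. $\square$

**Remark 2.** If $X=R^n$ and $\lambda(a)<1$, then by (4.5) the Jacobi mapping of every lift is a contraction of constant $\lambda(a)$ in the maximum norm of the new variables. This is the setting of [9]. For the mappings $Ax-b+\varphi(x)$ of [19], a linear $\psi$ suffices. In general, the bounds $\gamma M_k\le\lambda(a)^k\le M_k$ locate the critical ratio by means of an iteration on $n$ functions of one variable.

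## 5. Application to some classes of nonlinear simultaneous equations

### 5.1. Convex systems

The following result needs neither (3.1) nor (3.2). It applies in particular to the discretized Hamilton-Jacobi-Bellman problem of [19].

**Proposition 6.** Let $a:R^n\to R^n$ be a surjective M-function whose components are all convex, or all concave. Then every lift of $a$ is a surjective M-function.

Proof: Replacing $a(x)$ by $-a(-x)$ if necessary, we assume convexity. Surjectivity follows from Proposition 1. Let $\tilde a(\tilde y)\le\tilde a(\tilde x)$, and let $\tilde A$ be a matrix whose row $u$ is a subgradient of $\tilde a_u$ at $\tilde x$. Its off-diagonal entries are nonpositive, and $\tilde A(\tilde y-\tilde x)\le0$.

Choose $z$ with $a(z)<a(\tilde x^{[u]})$ for all $u$. Then $z\le\tilde x^{[u]}$ for all $u$, so $\tilde x-\iota z\ge0$. By convexity,

$$\tilde A(\tilde x-\iota z)\ge\tilde a(\tilde x)-\tilde a(\iota z)>0.$$

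Thus $\tilde A^{-1}\ge0$ and $\tilde y\le\tilde x$. $\square$

### 5.2. Conservative networks

Let $G$ be a connected undirected graph with $n\ge3$ vertices, and let

$$a_i(x)=\sum_{j\in N(i)}g_{ij}(x_i,x_j),\qquad g_{ij}(s,t)=-g_{ji}(t,s). \tag{5.1}$$

Assume that the slopes of $g_{ij}$ in its first variable lie between two positive constants. Then (3.1) and (3.2) hold.

Such networks are a classical source of M-functions (see [22]). Indeed, $a+\varphi$ is an M-function for every strictly increasing diagonal $\varphi$. To see this, suppose that $S=\{i\mid x_i>y_i\}$ is nonempty. In $\sum_{i\in S}a_i$ only the edges leaving $S$ remain, so this sum is at least as large at $x$ as at $y$. Hence $(a+\varphi)(x)\le(a+\varphi)(y)$ is impossible. Stability under augmentation is much more restrictive.

**Proposition 7.** The network (5.1) satisfies the conditions of Theorem 1 if and only if there is a change of variables $x=\psi(\xi)$ in which

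$$g_{ij}(x_i,x_j)=H_{ij}(\xi_i-\xi_j)+\tfrac12k_{ij}(\xi_i+\xi_j), \tag{5.2}$$

for some functions $H_{ij}$ and constants $k_{ij}=-k_{ji}$ with $\sum_jk_{ij}=0$ for all $i$. If $G$ is a tree, all $k_{ij}$ vanish.

Proof: For a given $\psi$, let $h_{ij}(\xi_i,\xi_j)$ be the derivative of $g_{ij}(\psi_i(\xi_i),\psi_j(\xi_j))$ in the direction $(1,1)$. Diagonal dominance of $a\circ\psi$ means that $\sum_jh_{ij}\ge0$ a.e. for all $i$. This holds under (5.2), where $h_{ij}=k_{ij}$.

Conversely, assume diagonal dominance. By antisymmetry these $n$ nonnegative sums add up to zero, so each of them vanishes a.e. In the $i$-th sum, the variable $\xi_j$ appears only in $h_{ij}$. Hence $h_{ij}$ is a.e. independent of $\xi_j$. Since $h_{ij}(\xi_i,\xi_j)=-h_{ji}(\xi_j,\xi_i)$, it is also a.e. independent of $\xi_i$. So it is a constant $k_{ij}$, and (5.2) follows from (2.1). The $k_{ij}$ form a circulation, and a circulation on a tree is zero. $\square$

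**Example 2.** Consider the Lax-Friedrichs scheme on $n\ge3$ cells with no flux at the ends:

$$g_{i,i+1}(s,t)=\tfrac12\big(q(s)+q(t)\big)+\tfrac\omega2(s-t).$$

Here all $X_i$ equal one interval, on which $q$ is $C^1$ and $\sup|q'|<\omega$. An implicit time step leads to the M-function $a+\varepsilon I$, where $\varepsilon$ is the ratio of the mesh size to the time step.

With $v_i$ as in (3.5), the condition $h_{i,i+1}=0$ reads

$$(\omega+q'(x_i))\,v_i(x_i)=(\omega-q'(x_{i+1}))\,v_{i+1}(x_{i+1})\quad\text{a.e.}$$

Both sides must be constant. Taking $i=1$ and $i=2$, we find that $(\omega-q')v_2$ and $(\omega+q')v_2$ are positive constants, so $q'$ is constant. Conversely, if $q'$ is constant, the condition is met by constants $v_i$ in geometric progression.

Thus the scheme satisfies the conditions of Theorem 1 if and only if $q$ is affine. For every other $q$, there is an iterated augmentation which fails to be an M-function for all sufficiently large time steps.

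### 5.3. The number of augmentations

**Proposition 8.** For every $k$ there is a smooth M-function of three unknowns, satisfying (3.1) and (3.2), which remains an M-function under any $k$ successive two-subdomain augmentations but not under all iterated augmentations.

Proof: On $X=(-2,2)^3$ let

$$a_i(x)=\sum_{j\ne i}\Big[x_i-x_j+\tfrac1{10}\,x_i\big(1+\cos(x_i-x_j)\big)\Big].$$

Assumptions (3.1) and (3.2) hold with the complete graph. The $i$-th row sum of the Jacobian is $\frac1{10}\sum_{j\ne i}(1+\cos(x_i-x_j))$. On the closed box it is nonnegative, and it vanishes only if both differences equal $\pm\pi$.

In an iterated augmentation, start from any copy and follow the reads of the unknowns $1,2,3$ in cyclic order. This walk ends in a cycle of length 3, as we see by induction on the number of augmentations. Indeed, if the cycle at the previous stage lies in $O$, the lifted walk stays in one of its two copies. Otherwise the cycle contains an unknown which is not duplicated, and the lifted walk returns to it after three steps.

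The three differences along such a cycle cannot all be $\pm\pi$. So from every row one can reach, along nonzero entries, a row with positive sum. The Jacobian of every iterated augmentation is therefore a nonsingular M-matrix on the whole closed box.

There are finitely many augmentations of at most $k$ steps. By compactness, their Jacobians remain nonsingular M-matrices when $a$ is replaced by $a-\varepsilon I$ with $\varepsilon>0$ small. A differentiable mapping on a box whose Jacobian is everywhere a nonsingular M-matrix is an M-function (see Gale and Nikaido [14]). So all these augmentations of $a-\varepsilon I$ are M-functions.

Now take the lift with two copies of each unknown, having the values $\pi/2$ and $-\pi/2$, in which each copy reads the copies of opposite value. For $a-\varepsilon I$, every row sum of its Jacobi matrix exceeds 1. By Corollary 1, $\lambda(a-\varepsilon I)>1$, and Theorem 1 completes the proof. $\square$

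**Remark 3.** The mapping $a$ of this proof has $\lambda(a)=1$, and all its iterated augmentations are M-functions. The Laplacian of a path with three vertices also has critical ratio 1, and it is not an M-function. The term $\varepsilon I$ in Theorem 1 is therefore needed. Couplings which vanish on part of the domain, as in Example 1, are not covered by Theorem 1, since the bound (4.4) uses the lower bound in (3.1).
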